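# A Short Proof of the Arrow of Time in VARMA Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauer, Schölkopf and Peters (2016) showed that a causal vector autoregressive moving average (VARMA) process with Gaussian noise also follows such a model backwards in time, and that a backward model forces the noise to be at least partly Gaussian. Their argument rests on the Darmois–Skitovich theorem for infinite sums of random vectors. We give a short proof that uses no theorem of this type. One scalar filter turns the process into a finite moving average of both the forward and the backward noise. A mixed derivative then gives a triangular linear system, which is solved by back substitution. The same calculation covers all orders and all coefficient matrices, singular or not. We also correct three details of the original statements, each with a counterexample to the literal wording.

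## 1. Introduction

This note asks how little is needed to prove that non-Gaussian noise reveals the direction of a multivariate time series. The result is due to Peters et al. (2009) in one dimension and to Bauer et al. (2016, Theorems 4 and 7) in general. The latter authors expand the process and its backward residual as infinite series in the forward noise. They then apply Ibragimov's (2014) extension to infinite sums of the theorem of Ghurye and Olkin (1962); see Feldman (2026) for its history. That theorem needs invertible coefficients, so the singular case also takes rank inequalities, a singular value decomposition and Cramér's theorem. Higher orders are treated by stacking. We know of no other proof of the multivariate result.

Several neighbouring questions have been studied. Weiss (1975), Tong and Zhang (2005) and Chan et al. (2006) ask when a linear process has the same *law* as its reversal. Gouriéroux et al. (2020) identify VARMA models whose shocks have independent components. Courtade (2024) describes the measures on $\mathbb R^n$ that factorize along several pairs of subspaces. We use none of these results.

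Our idea is to make the problem finite first. Filtering with the determinants of *both* autoregressive polynomials gives a finite moving average whose past is independent of the distant future of the process. The time shifts of this moving average form a triangular array, so the noise vectors can be removed one at a time.

The two ingredients are old. Passing to the determinant gives the final equations of Zellner and Palm (1974). Taking differences or derivatives of a log-characteristic function is the classical method of Darmois (1953), and its Hessian form is familiar in independent component analysis (Yeredor, 2000; Theis, 2004; Hyvärinen et al., 2023, Section 3.2). What we have not seen elsewhere is the double filter and the resulting triangular system.

The rest of this section fixes notation and shows the idea in one dimension. Sections 2 and 3 state the results for order one and for higher orders. Examples 3, 6 and 7 explain where, and why, our wording differs from the original. Section 4 contains the proofs.

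### 1.1 Notation and basic facts

A *noise sequence* is an i.i.d. sequence of centred, square-integrable vectors in $\mathbb R^K$, indexed by $\mathbb Z$. Let $B$ be the backward shift. A *causal* VARMA$(p,q)$ process satisfies

$$\Phi(B)X_t=\Theta(B)Z_t,\qquad X_t=\sum_{j\ge0}\Psi_jZ_{t-j},\qquad \sum_{j\ge0}\|\Psi_j\|<\infty. \tag{1}$$

Here $Z$ is a noise sequence with covariance $\Sigma$, possibly singular, and

$$\Phi(z)=I-\Phi_1z-\dots-\Phi_pz^p,\qquad \Theta(z)=I+\Theta_1z+\dots+\Theta_qz^q.$$

We call $X$ a *finite moving average* if $\Psi_nZ_0=0$ almost surely for all large $n$. With $d=\det\Phi$, multiplication by the adjugate matrix gives

$$d(B)X_t=\operatorname{adj}\Phi(B)\,\Theta(B)Z_t. \tag{2}$$

The process is *time-reversible* if

$$\widetilde\Phi(B^{-1})X_t=\widetilde\Theta(B^{-1})\widetilde Z_t,\qquad \widetilde Z_t\perp\!\!\!\perp X_s\ \text{ for each } s>t, \tag{3}$$

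for a noise sequence $\widetilde Z$ and matrix polynomials $\widetilde\Phi,\widetilde\Theta$ of any degree with constant term $I$. The moment conditions on $\widetilde Z$ cost nothing. The right side of (3) is a square-integrable sum of independent terms, so each term is square-integrable, and centring preserves the equation.

Let $\kappa(u)=\log \mathrm E\,e^{iu^\top Z_0}$. It is defined and twice continuously differentiable near $0$, and we write $H$ for its Hessian. Gaussian vectors may be degenerate. We recognize them by a textbook fact:

**(G)** *A centred, square-integrable vector whose log-characteristic function has constant Hessian near $0$ is Gaussian.*

Indeed, the characteristic function of each linear combination then agrees near $0$ with that of a normal law. It therefore has the moments of that law, and these determine it (Billingsley, 1995, Sections 26 and 30).

### 1.2 The idea in the univariate case

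Suppose that $X_t=aX_{t-1}+Z_t$ and $X_t=aX_{t+1}+\widetilde Z_t$, with $0<|a|<1$. Substitution shows that

$$V_t:=Z_t-a^{-1}Z_{t-1}=\widetilde Z_{t-2}-a^{-1}\widetilde Z_{t-1}.$$

Hence $(V_0,V_{-1})$ is independent of $X_0=\sum_{j\ge0}a^j\widetilde Z_j$. Up to a function of $w$, the log-characteristic function of $(V_0,V_{-1},X_0)$ at $(u,v,w)$ is

$$\kappa(u+w)+\kappa(-u/a+v+aw)+\kappa(-v/a+a^2w).$$

By independence, its mixed derivative in $v$ and $w$ vanishes. At $v=w=0$ this says $\kappa''(-u/a)=\kappa''(0)$, so $Z_0$ is Gaussian.

## 2. Time reversibility for order one

Let $X_t=\Phi_1X_{t-1}+Z_t$ be causal and put $\Gamma_0=\operatorname{cov}(X_0,X_0)$. The backward model of order one is

$$X_t=\widetilde\Phi_1X_{t+1}+\widetilde Z_t,\qquad \widetilde Z_t\perp\!\!\!\perp X_s\ \text{ for each }s>t. \tag{4}$$

Here $\widetilde Z$ is automatically i.i.d. It is stationary, and $\widetilde Z_t$ is a function of $(X_t,X_{t+1})$ that is independent of $X_{t+1}$. So $\widetilde Z_t$ is independent of $(X_{t+1},Z_{t+2},Z_{t+3},\dots)$, which determines all later $\widetilde Z_s$.

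The next two results correspond to Proposition 3 and Theorem 4 of Bauer et al. (2016).

**Proposition 1 (Gaussian noise hides the direction)** *If $Z_0$ is Gaussian, then (4) holds for some $\widetilde\Phi_1$.*

**Theorem 2 (A backward model forces Gaussian noise)** *If (4), or more generally (3), holds, then $\Phi_1^KZ_0$ is Gaussian. Moreover:*

*(i) If $\Phi_1$ is invertible, then $Z_0$ is Gaussian.*

*(ii) If $\Phi_1$ is not nilpotent and $\Gamma_0$ has full rank, then some linear combination of the coordinates of $Z_0$ is normal with positive variance. If the coordinates are independent, one of them has this property.*

Full rank of $\Gamma_0$ is a standing assumption in the original. Its part (ii) speaks of normal "elements" of the noise. When the coordinates are dependent, this has to mean linear combinations.

**Example 3** Let $Y_t=\frac12Y_{t-1}+G_t$ with standard normal noise. Then $\widetilde G_t=Y_t-\frac12Y_{t+1}$ is i.i.d. and independent of the later values of $Y$. Let $S_t$ be i.i.d. fair signs, independent of $Y$. The process $X_t=(Y_t+S_t,\,Y_t-S_t)^\top$ has full-rank covariance and is a VAR(1) with

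$$\Phi_1=\tfrac14\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Z_t=(G_t+S_t,\,G_t-S_t)^\top.$$

This matrix is not nilpotent, and (4) holds with $\widetilde\Phi_1=\Phi_1$ and with $\widetilde G$ in place of $G$. Yet both coordinates of $Z_t$ have the non-Gaussian characteristic function $e^{-s^2/2}\cos s$.

The following lemma takes the place of the Darmois–Skitovich theorem. It holds for every order.

**Lemma 4 (Noise with a lasting effect is Gaussian)** *Let $X$ be a causal, time-reversible VARMA process. Then $\Psi_nZ_0$ is Gaussian for all large $n$. If $X$ is not a finite moving average, the conclusions of Theorem 2(ii) hold.*

## 3. Time reversibility for higher orders

The stacked vector $\widehat X_t=(X_t,\dots,X_{t-p+1},Z_t,\dots,Z_{t-q+1})$ satisfies $\widehat X_t=\Upsilon\widehat X_{t-1}+U_t$. Here $U_t$ is a linear function of $Z_t$, and $\Upsilon$ is the usual companion matrix, for which $\det(I-z\Upsilon)=d(z)$. We need $\Upsilon$ only to match the hypothesis of Theorem 7 of Bauer et al. (2016).

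**Theorem 5** *Let $X$ be a causal VARMA$(p,q)$ process.*

*(i) If $Z_0$ is Gaussian, then $X$ is time-reversible. If $q=0$, the backward model can be taken to be a VAR$(p)$.*

*(ii) If $X$ is time-reversible and is not a finite moving average, then the conclusions of Theorem 2(ii) hold.*

*(iii) $X$ is not a finite moving average if $\Upsilon$ is not nilpotent and one of the following holds:*

- *(a) $\widehat X_0$ has a covariance matrix of full rank;*
- *(b) $\Sigma$ is invertible and $[\Phi(z)\ \ \Theta(z)]$ has rank $K$ for every $z\in\mathbb C$.*

Bauer et al. obtain their Theorem 7 by applying the order-one result to $\widehat X$, and (a) is the standing assumption of that result. Condition (b) is the usual requirement that $\Phi$ and $\Theta$ have no common left factor. Their Theorem 7 does not list such a condition, but one is needed.

**Example 6** The i.i.d. process $X_t=Z_t$ is time-reversible for every noise law. It solves $X_t-\frac12X_{t-1}=Z_t-\frac12Z_{t-1}$, whose companion matrix has the eigenvalue $\frac12$.

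The original definition of reversibility also writes the backward model with the same orders $(p,q)$. Allowing other orders makes part (ii) stronger, and part (i) is false without it.

**Example 7** Take $Y,G,\widetilde G$ from Example 3 and an independent copy $G'$ of $G$. Put $X_t=(G'_t+\widetilde G_{t-2},\,Y_t)^\top$. Since $\widetilde G_{t-2}=\frac32Y_{t-1}-2G_{t-1}$, this is a causal Gaussian VARMA$(1,1)$ process with noise $(G'_t,G_t)^\top$. The first coordinate of $X_2$ is uncorrelated with $X_1$ and has covariance $1$ with $Y_0$. So $X_0-\widetilde\Phi_1X_1$ is correlated with $X_2$ for every matrix $\widetilde\Phi_1$. This excludes a backward VARMA$(1,1)$ model.

## 4. Proofs

Spans and projections are taken in $L^2$. The span of a family of vectors means the closed linear span of their coordinates.

### 4.1 Proof of Proposition 1 and Theorem 5(i)

This is Wold's construction in reversed time. For $q=0$ the result goes back to Bartlett (1955) and Anděl (1972); see Winkler et al. (2015).

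**Proof** Let $\mathcal H_t$ be the span of $X_t,X_{t+1},\dots$, and let $\widetilde Z_t$ be $X_t$ minus its projection onto $\mathcal H_{t+1}$. The pair $(X,\widetilde Z)$ is stationary and Gaussian, and $\widetilde Z_t$ is orthogonal to all later $X_s$ and $\widetilde Z_s$. So $\widetilde Z$ is a noise sequence with the independence required in (3). Also $\mathcal H_t=\operatorname{span}(\widetilde Z_t)\oplus\mathcal H_{t+1}$.

By (2), $d(B)X_s$ involves only $Z_s,\dots,Z_{s-\ell}$ for some fixed $\ell$. As $d$ is scalar, stationarity gives

$$\operatorname{cov}\big(X_s,\,d(B^{-1})X_t\big)=\operatorname{cov}\big(d(B)X_s,\,X_t\big)=0\qquad(s>t+\ell).$$

Since $d(0)=1$, the vector $d(B^{-1})X_t-\widetilde Z_t$ lies in $\mathcal H_{t+1}$, and it is orthogonal to $\mathcal H_{t+\ell+1}$. It is therefore a linear combination of $\widetilde Z_{t+1},\dots,\widetilde Z_{t+\ell}$. By stationarity the same coefficients work for all $t$, which gives (3).

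If $q=0$, project $X_t$ onto $X_{t+1},\dots,X_{t+p}$ only. The residual is orthogonal to these vectors and to every $Z_s$ with $s>t+p$. By the recursion (1) it is orthogonal to all of $\mathcal H_{t+1}$, so it equals $\widetilde Z_t$. ∎

### 4.2 Proof of Lemma 4

**Proof** *Step 1: one filter for both directions.* Divide $\det\widetilde\Phi(1/z)$ by its term of lowest order. The result is a polynomial $b(z)$ with $b(0)=1$. Put $c=bd$ and $V_t=c(B)X_t$. By (2),

$$V_t=\sum_{j=0}^mM_jZ_{t-j},\qquad M_0=I, \tag{5}$$

for some $m$. Set $M_j=0$ for all other $j$. Multiplying (3) by $\operatorname{adj}\widetilde\Phi(B^{-1})$ shows in the same way that $V$ is a finite filter of $\widetilde Z$. Choose $n_0\ge0$ such that $V_t$ involves only $\widetilde Z_s$ with $s<t+n_0$, and fix $n\ge n_0$.

*Step 2: $X_n$ is independent of $(V_t)_{t\le0}$.* It suffices to show that $X_n$ lies in the span of $\widetilde Z_n,\widetilde Z_{n+1},\dots$. (This plays the role of Lemma 2 of Bauer et al.) Let $\xi$ be a coordinate of $X_n$ minus its projection onto that span. Then $\xi$ is orthogonal to every $\widetilde Z_s$, by construction for $s\ge n$ and by independence for $s<n$. Hence $\xi$ is orthogonal to every $V_t$, so $g_t=\mathrm E[\xi X_t]$ satisfies $c(B)g=0$.

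The sequence $\mathrm E[\xi Z_t]$ is square-summable by Bessel's inequality, and by (1) so is $g$. Its Fourier series is annihilated by $c(e^{i\omega})$, which has finitely many zeros on the circle. Thus $g=0$. Since $\mathrm E\,\xi^2$ is a coordinate of $g_n$, we get $\xi=0$.

*Step 3: back substitution.* Write $X_n=\sum_{j=0}^{2m}\Psi_{n+j}Z_{-j}+R$, where $R$ is independent of $(Z_0,\dots,Z_{-2m})$. For $0\le k\le m$, the log-characteristic function of $(V_0,V_{-k},X_n)$ at small $(u,v,w)$ is, by (5),

$$\sum_{j=0}^{2m}\kappa\big(M_j^\top u+M_{j-k}^\top v+\Psi_{n+j}^\top w\big)+\log\mathrm E\,e^{iw^\top R}.$$

By Step 2 this is a function of $(u,v)$ plus a function of $w$. Its mixed derivatives in $w$ and $v$ therefore vanish. At $v=w=0$ we obtain

$$\sum_{j=k}^{2m}\Psi_{n+j}\,H(M_j^\top u)\,M_{j-k}^\top=0.$$

Subtract the same equation at $u=0$, and put $D_j=\Psi_{n+j}\big[H(M_j^\top u)-H(0)\big]$. As $M_0=I$, and $D_j=0$ for $j>m$, this leaves

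$$D_k=-\sum_{j=k+1}^mD_jM_{j-k}^\top\qquad(0\le k\le m).$$

Taking $k=m,m-1,\dots,0$ in turn gives $D_m=\dots=D_0=0$. The last of these equations reads

$$\Psi_n\big[H(u)-H(0)\big]=0\quad\text{for all small }u. \tag{6}$$

The log-characteristic function of $\Psi_nZ_0$ has Hessian $\Psi_nH(\Psi_n^\top s)\Psi_n^\top$, which is constant near $0$ by (6). So $\Psi_nZ_0$ is Gaussian by (G).

If $X$ is not a finite moving average, choose $n\ge n_0$ such that $\Psi_nZ_0$ is not almost surely zero. One of its coordinates is the required linear combination. There is also an index $r$ such that the $r$th column of $\Psi_n$ is nonzero and the $r$th coordinate of $Z_0$ has positive variance. If the coordinates of $Z_0$ are independent, then $H$ is diagonal, and (6) makes $H_{rr}$ constant near $0$. That coordinate is then normal by (G). ∎

### 4.3 Proof of Theorem 2

**Proof** We have $\Psi_n\Sigma=\operatorname{cov}(X_n,Z_0)=\Phi_1^n\Sigma$, so $\Psi_nZ_0=\Phi_1^nZ_0$ almost surely. For $n\ge K$, the matrices $\Phi_1^n$ and $\Phi_1^K$ have the same row space. By Lemma 4, $\Phi_1^KZ_0$ is Gaussian, and (i) follows.

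In case (ii), $\operatorname{cov}(X_n,X_0)=\Phi_1^n\Gamma_0\ne0$ for all $n\ge0$. So $X$ is not a finite moving average, and Lemma 4 applies. ∎

### 4.4 Proof of Theorem 5(ii) and (iii)

**Proof** Part (ii) is contained in Lemma 4. For (iii), suppose that $X$ is a finite moving average. We show that $\Upsilon$ is nilpotent.

Under (a), this follows because $\Upsilon^n\operatorname{cov}(\widehat X_0,\widehat X_0)=\operatorname{cov}(\widehat X_n,\widehat X_0)=0$ for large $n$.

Under (b), $\Psi(z)=\sum_j\Psi_jz^j$ is a polynomial, and comparing coefficients in (1) gives $\Theta=\Phi\Psi$. So $\Phi(z)$ has the same rank as $[\Phi(z)\ \ \Theta(z)]$, namely $K$, for every $z$. Then $\det(I-z\Upsilon)=d(z)$ has no zeros, and $\Upsilon$ has no nonzero eigenvalue. ∎

## 5. Discussion and future work

Every identifiability statement above comes from equation (6). Its derivation needs only finite sums of log-characteristic functions, and it inverts no matrix. This is why the singular and the invertible case need no separate treatment.

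The absence of inverses also matters for higher orders. The original argument uses the invertibility of $I-\widetilde\Phi_1\Phi_1$. Since $\widetilde\Phi_1=\Gamma_0\Phi_1^\top\Gamma_0^{-1}$, this matrix has determinant $\det\Sigma/\det\Gamma_0$. It is therefore singular whenever the noise is degenerate, as the stacked noise $U_t$ is for $p+q\ge2$.

We have not revisited the algorithm of Bauer et al. or its consistency. Like their model, our proof assumes finite variances. It would be interesting to adapt the filter to heavy-tailed noise, with finite differences in place of derivatives.
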